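# Minimax Limits of Lifelong Hyper-Policy Evaluation in Environments with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong agent that follows a slowly changing hyper-policy must predict its return from a single trajectory. The POLIS estimator of Liotet et al. (2022) reweights the current policy parameter, but not the earlier ones that produced the current state. We determine the best possible worst-case accuracy, for a known hyper-policy fixed in advance and an unknown environment with an unrestricted state space.

Let the hyper-policy move at speed $L$ in total variation. Let the influence of a state on the $k$-th expected reward from it be at most $\varphi_k$, a non-increasing sequence with $\sum_k\varphi_k/\sqrt{k+1}<\infty$. In a stationary environment, the minimax error $\epsilon$ of predicting the next expected reward is determined, up to a factor depending only on this sum, by
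$$\epsilon^2\asymp L\sum_{k:\,\varphi_k>\epsilon}\log(e\varphi_k/\epsilon).$$
We extend this to drifting environments and all horizons. For stationary environments with mixing time $\tau\ge8$ and small $\tau^2L$, the squared error is $\Theta(\tau^2L\log^2(1/(\tau^2L)))$. Gaussian hyper-policies have faster rates, which we also determine. In contrast, there is a two-state environment in which every tuning of the POLIS estimator has squared error $\Omega(L^{2/3})$.

## 1 Introduction

In episodic Reinforcement Learning (RL), a policy can be evaluated by running it many times. A *lifelong* agent cannot do this. It has one trajectory, and both the environment and its own behavior change along it. The faster its behavior changes, the less its past says about its future.

Liotet et al. (2022) study this trade-off through a time-dependent *hyper-policy*, from which a policy parameter is drawn at each step. Their algorithm, POLIS, estimates the future return by multiple importance sampling. They bound the bias and variance of this estimate, but give no lower bound. Moreover, each reward is weighted according to the parameter drawn at that step alone. In a Markov Decision Process (MDP), the reward also depends on earlier parameters through the state, such as the portfolio or the lake level in their experiments.

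In this paper, we determine how far their forecast can be improved by any method. We describe the memory of the environment by a *forgetting profile*, and define the minimax risk for a known, fixed hyper-policy and unrestricted state spaces (Section 3). We then construct a multilevel estimator and prove matching lower bounds, both for general summable profiles and for MDPs with a given mixing time (Section 4). For general smooth hyper-policies, the risk depends on the entropy of the whole profile. For Gaussian ones, it depends on the square root of the profile's effective length. We also show that one step of memory can reduce the POLIS estimator to the rate of a moving average.

After discussing the literature (Section 5), we compute explicit rates and locate the point at which importance weights stop improving the worst-case rate (Section 6). All proofs are in Appendix A.

## 2 Preliminaries

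**Lifelong RL.** At step $t\ge1$, the agent observes $x_t$, draws $\theta_t\sim\nu_t$ independently of the past, and plays $a_t\sim\pi_{\theta_t}(\cdot|x_t)$. The environment draws $(r_t,x_{t+1})\sim P_t(\cdot|x_t,a_t)$, with $r_t\in[0,1]$. All spaces are standard Borel. We identify the $\nu_t$ with their densities under a common dominating measure.

Let $v_t=\mathbb E r_t$. At time $T$, the quantity to forecast is the normalized $\beta$-step ahead return
$$J=\sum_{m=1}^{\beta}\bar\gamma_m v_{T+m},\qquad \bar\gamma_m=\frac{\gamma^{m-1}}{\sum_{i=1}^{\beta}\gamma^{i-1}},\qquad \gamma\in[0,1].$$

**The POLIS estimator.** With window $\alpha\le T$ and discount $\omega$, the normalized estimator of Liotet et al. is
$$\widehat J_{\rm POLIS}=\sum_{t=T-\alpha+1}^{T}\omega^{T-t}\,\frac{\sum_m\bar\gamma_m\nu_{T+m}(\theta_t)}{\sum_{k=T-\alpha+1}^{T}\omega^{T-k}\nu_k(\theta_t)}\,r_t .$$
Their bias analysis identifies $\mathbb E[r_t|\theta_t=\theta]$ with the expected reward at time $t$ of the single policy $\pi_\theta$. This is valid when actions do not affect later states, and their target then equals $J$. In general, $J$ is the return that the agent actually collects.

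**Two-point method.** Suppose that two models have estimands differing by $\Gamma$ and data laws with Kullback–Leibler (KL) divergence at most $\kappa$. Then every randomized estimator has mean squared error at least $\Gamma^2e^{-\kappa}/16$, on average over the two models (Tsybakov 2009, Chapter 2).

**Notation.** The letters $c,C$ denote positive universal constants, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. The symbol $\asymp$ means equality up to constant factors, which may depend on a subscript.

## 3 Lifelong Forecasting with Memory

For $1\le k\le t$ and $\vartheta=(\vartheta_0,\dots,\vartheta_{k-1})$, let $g_{t,k}(x;\vartheta)$ be the expected reward at time $t$ when $x_{t-k+1}=x$ and $\theta_{t-i}=\vartheta_i$ for every *lag* $i<k$. A *forgetting profile* is a sequence $1=\varphi_0\ge\varphi_1\ge\cdots\to0$.

**Assumption 1 (Forgetting).** For all arguments, $|g_{t,k}(x;\vartheta)-g_{t,k}(x';\vartheta)|\le\varphi_k$.

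**Assumption 2 (Environment drift).** For all arguments, $|g_{t,k}(x;\vartheta)-g_{t',k}(x;\vartheta)|\le L_{\mathcal M}|t-t'|$.

**Assumption 3 (Hyper-policy drift).** The hyper-policy belongs to one of two classes:

- **(TV)** $\|\nu_t-\nu_{t'}\|_1\le L_\nu|t-t'|$.
- **(G)** $\nu_t=\mathcal N(\mu_t,\Sigma)$, with $\|\Sigma^{-1/2}(\mu_t-\mu_{t'})\|\le L_\nu|t-t'|$.

Assumption 2 is the analogue, for sequences of policies, of the environment assumption of Liotet et al. Every *stationary* (time-homogeneous) MDP satisfies it with $L_{\mathcal M}=0$. Class (TV) is their hyper-policy assumption, and they implement Gaussian hyper-policies. By Pinsker's inequality, (G) is contained in (TV).

The **minimax risk** is
$$\mathfrak R=\sup_{\text{spaces},\,\pi,\,\nu}\ \inf_{\widehat J}\ \sup_{\text{environments}}\|\widehat J-J\|_2 ,$$
subject to these assumptions. The estimator knows $\pi,\nu,\varphi,L_\nu,L_{\mathcal M}$. It observes the whole trajectory up to $x_{T+1}$, including states and actions.

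For $\epsilon\in(0,1)$, define
$$K(\epsilon)=\#\{k:\varphi_k>\epsilon\},\qquad H(\epsilon)=\sum_{k<K(\epsilon)}\log\frac{e\varphi_k}{\epsilon},\qquad D(\epsilon)=\begin{cases}H(\epsilon)&\text{in (TV)},\\ \sqrt{K(\epsilon)}&\text{in (G)}.\end{cases}$$
These functions are non-increasing and right-continuous, and $H\ge K\ge1$. Also put
$$\Phi_k=\sum_{i<k}\varphi_i,\qquad S_k=\sum_{i<k}\frac{\varphi_i}{\sqrt{i+1}},\qquad S=S_\infty .$$
We call the profile *summable* if $S<\infty$. Since $k\varphi_{k-1}\le\Phi_k\le\sqrt k\,S_k$,
$$\Phi_k\le S\sqrt k,\qquad K(\epsilon)\le S^2/\epsilon^2. \tag{1}$$

## 4 Optimal Forecasting via Multi-Step Importance Sampling

We define an estimator (Section 4.1), bound its bias and variance (Sections 4.2 and 4.3), and prove that it is optimal (Section 4.4). We then return to POLIS (Section 4.5).

### 4.1 Expected Reward Estimation

Let $S<\infty$. Fix an accuracy $\epsilon\in(0,1)$, and write $K,H,D$ for their values at $\epsilon$. Let $N$ be the power of two in $[S^2/\epsilon^2,2S^2/\epsilon^2)$, so that $N\ge K$. Suppose that
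$$T\ge5N,\qquad 3NL_\nu D\le1,\qquad NL_{\mathcal M}\le\epsilon. \tag{2}$$

Put $n_j=2^{-j}N$ for $0\le j\le\bar j$, where $K\le n_{\bar j}<2K$. The windows $I_j=\{t:n_j\le T-t<2n_j\}$ are disjoint. Let $b$ be the average of the rewards with $3N\le T-t<4N$. The estimator is
$$\widehat v=b+\sum_tW_t\,(r_t-b),$$
where $W_t\ge0$ is a function of $\boldsymbol\theta_t=(\theta_t,\dots,\theta_{t-K+1})$.

**Class (G).** To estimate $v_s$ for $T\le s\le T+9N$, use the window $I_0$ alone, with
$$W_t=\frac1N\prod_{i<K}\frac{\nu_{s-i}(\theta_{t-i})}{\nu_{t-i}(\theta_{t-i})}.$$
These are the partial-history weights of Hu and Wager (2023).

**Class (TV).** Here we estimate $v_s$ with $s=T$. Past hyper-policies need not cover the current one, so we use the pointwise minima
$$\underline\nu_j=\min_{0\le n\le3n_j}\nu_{T-n},$$
which increase with $j$. Give lag $i$ the depth $d_i=\min\{\bar j,\lceil\log_2(\varphi_i/\epsilon)\rceil\}$, and define
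$$Q_j(\vartheta)=\prod_{i<K}\underline\nu_{\min\{j,d_i\}}(\vartheta_i),\qquad Q_{-1}=0,\qquad Z=\int Q_{\bar j}.$$
The weights are
$$W_t=\frac{(Q_j-Q_{j-1})(\boldsymbol\theta_t)}{Z\,n_j\prod_{i<K}\nu_{t-i}(\theta_{t-i})},\qquad t\in I_j .$$
Each shorter window recovers parameter sequences that the longer ones miss. A lag is refined only as far as its influence on the reward warrants.

### 4.2 Bias Analysis

The first lemma holds for every profile, summable or not. Let $\Lambda_k=\Phi_k$ in (TV) and $\Lambda_k=S_k$ in (G).

**Lemma 1.** *Under Assumptions 1–3, for $1\le k\le\min\{t,T\}$,*
$$|v_t-v_T|\le2\varphi_k+|t-T|\,(L_{\mathcal M}+L_\nu\Lambda_k).$$

**Lemma 2.** *Under Assumptions 1–3 and (2), $|\mathbb E\widehat v-v_s|\le C\epsilon$.*

### 4.3 Variance Analysis

Consecutive weights share $K-1$ parameters, so a direct variance bound loses a factor $K$. The next lemma avoids this loss. It uses the baseline $b$, and the fact that a weight depends only weakly on its most recent parameters.

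**Lemma 3.** *Under Assumptions 1–3 and (2), $\operatorname{Var}(\widehat v)\le CS^2/N\le C\epsilon^2$.*

### 4.4 Lower Bounds and Minimax Rates

The hard instances use real parameters and *constant policies*: $\pi_\theta$ plays $\theta$ in every state. We first show that observing the states does not help in the worst case.

**Lemma 4.** *Consider two admissible environments with the same state space, constant policies and a common admissible hyper-policy. Suppose that their targets differ by $\Gamma$, and that their laws of $(\theta_t,r_t)_{t\le T}$ have KL divergence at most $\kappa$. Then $\mathfrak R^2\ge\Gamma^2e^{-\kappa}/32$.*

Next we construct reward signals that matter in the future but leave little trace in the past. Put $\theta_t=-\infty$ for $t\le0$.

**Lemma 5.** *Let $0<\epsilon\le1/2$, $h\ge1$ and $T\ge K$. Let $1\ge\varphi_0\ge\dots\ge\varphi_{K-1}>\epsilon$, and define $H$ and $D$ from these numbers. Suppose that $L_\nu D\ge\epsilon^2/h$ or $L_{\mathcal M}\ge\epsilon^3/h$. Then there are a hyper-policy in the given class and functions $f_t:[-\infty,\infty)^K\to[0,\varphi_0]$ such that, with $F_t=f_t(\boldsymbol\theta_t)$:*

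1. *$|f_t-f_{t'}|\le L_{\mathcal M}|t-t'|$, and changing the lags $i\ge k$ changes $f_t$ by at most $\varphi_k$;*
2. *$\mathbb EF_s\ge\epsilon/11$ for every $s>T$;*
3. *$\sum_{t\le T}\mathbb EF_t^2\le2h$.*

We can now state the main result. Define
$$\epsilon_*=\min\Big\{\tfrac12,\ \inf\{\epsilon\in(0,1):L_\nu D(\epsilon)\le\epsilon^2\ \text{and}\ L_{\mathcal M}\le\epsilon^3\}\Big\},$$
$$\Delta_m=\min\{1,mL_{\mathcal M}\}+\inf_{k\ge0}\{\varphi_k+mL_\nu\Phi_k\}.$$

**Theorem 1.** *Let $S<\infty$, $L_\nu+L_{\mathcal M}>0$ and $T\ge4S^2/\epsilon_*^2$. In both classes, $\mathfrak R\ge c\,\epsilon_*$ for all $\beta$ and $\gamma$. Moreover:*

*(a) In class (TV), for all $\beta$ and $\gamma$,*
$$\mathfrak R\asymp_S\epsilon_*+\sum_{m\le\beta}\bar\gamma_m\Delta_m .$$
*In particular, $\mathfrak R\le CS\epsilon_*$ when $\beta\le1/\epsilon_*$.*

*(b) In class (G), $\mathfrak R\le CS\epsilon_*$ when $\beta\le1/\epsilon_*^2$.*

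Up to constants, $H(\epsilon)$ is the logarithm of the number of cubes of side $\epsilon$ needed to cover $\prod_k[0,\varphi_k]$. Thus $\epsilon^2\asymp L_\nu H(\epsilon)$ has the form of the entropy equation of nonparametric estimation (Yang and Barron 1999), with sample size $1/L_\nu$, although the estimand here is a single number.

For mixing environments, the constants can be made universal. An MDP has *mixing time at most $\tau$* if any $\tau$ consecutive policies from the class, run at any time from any two states, produce state laws within total variation $1/2$.

**Theorem 2.** *Replace Assumption 1 by mixing time at most $\tau$, for an integer $\tau\ge8$, and let $L_\nu>0$. Put $(z,q)=(\tau^2L_\nu,2)$ in (TV) and $(z,q)=(\tau^{3/2}L_\nu,1/2)$ in (G). Define*
$$\epsilon_0^2=\min\big\{1,\ (\tau L_{\mathcal M})^{2/3}+z\log^q(e+1/z)\big\}.$$
*If $\beta\le1/\epsilon_0$ and $T\ge C\tau/\epsilon_0^2$, then $c\,\epsilon_0\le\mathfrak R\le C\epsilon_0$.*

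### 4.5 The Limit of One-Step Weights

Call an estimator *$k$-step additive* if it has the form $\sum_{t\le T}h_t(\theta_t,\dots,\theta_{t-k+1},r_t)$, where the functions $h_t$ may depend on the hyper-policy. The POLIS estimator is one-step additive. It remains so under clipping or any change of mixture weights.

**Theorem 3.** *Let $0<L_\nu\le1$, and fix any profile, $\beta$ and $\gamma$.*

*(a) For $1\le k\le T$, there are a hyper-policy in (TV) and two stationary MDPs with $2^k$ states, satisfying Assumption 1, such that every $k$-step additive estimator has*
$$\|\widehat J-J\|_2\ge c\min\{\varphi_k,(\varphi_kL_\nu)^{1/3}\}$$
*on one of them.*

*(b) There are a hyper-policy in (G) and a stationary two-state MDP, satisfying Assumption 1, such that every estimator $\sum_{t\le T}W_t(\theta_t)r_t$ with $W_t\ge0$ and $\sum_t\mathbb EW_t=1$ has error at least $c\,\varphi_1L_\nu^{1/3}$. This includes all moving averages, and $\widehat J_{\rm POLIS}$ for all $\alpha$ and $\omega$.*

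## 5 Related Works

Forecasting under non-stationarity has been approached by discounting old samples (Jagerman et al. 2019), extrapolating past estimates (Chandak et al. 2020), and regression adjustment (Liu et al. 2023). These works concern contextual bandits or episodic tasks, where each sample starts from a fresh state. The cube-root dependence on environment drift is classical (Barve and Long 1997; Mazzetto and Upfal 2023), and we claim no novelty for that term. Brock and Nagler (2026) study weighted risk minimization under drift and dependence. Walton (2020) bounds the tracking error of tabular temporal-difference learning under a changing policy.

The closest work is that of Hu and Wager (2023). They introduce partial-history importance weighting and prove it minimax optimal in mixing, partially observed MDPs. Their behavior policy is fixed and overlaps the target, and their rates are functions of the trajectory length. Mehrabi and Wager (2024) treat observed MDPs under weak distributional overlap, and Johari et al. (2025) analyze truncated estimators in non-stationary Markovian experiments. In our problem, overlap may fail and arbitrarily much old data is available. The obstacle is the motion of the behavior itself. To our knowledge, no earlier published work gives the dependence on its speed found in Theorems 1 and 2.

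Several tools are borrowed. Discarding poorly covered mass is familiar from minimax bandit evaluation (Ma et al. 2022). Telescoping over levels follows multilevel Monte Carlo (Giles 2008). Our variance proof uses a dyadic form of the mixingale method of McLeish (1975). Hiding structure among many randomly labeled states is a common device in RL lower bounds (e.g., Foster et al. 2022).

## 6 Examples

**Corollary 1.** *Let $L_{\mathcal M}=0$, $\beta=1$ and $L=L_\nu\to0$, with $T$ sufficiently large for each $L$. The squared risk $\mathfrak R^2$ has the following orders. Constants may depend on the profile, and are universal in the second row.*

| Memory | Class (TV) | Class (G) |
|---|---|---|
| Finitely many nonzero $\varphi_k$ | $L\log(1/L)$ | $L$ |
| Mixing time $\tau\ge8$ | $\tau^2L\log^2\frac1{\tau^2L}$ | $\tau^{3/2}L\sqrt{\log\frac1{\tau^{3/2}L}}$ |
| $\varphi_k=(k+1)^{-p}$, $p>1/2$ | $L^{2p/(2p+1)}$ | $L^{4p/(4p+1)}$ |
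| $\varphi_k=(k+1)^{-p}$, $0<p<1/2$ | $L^{p}$ | $L^{4p/3}$ |

*For the polynomial profiles with $p\ne1/2$, a moving average is rate-optimal when $p<1$ in (TV) and when $p<1/2$ in (G). Above these thresholds, its best worst-case squared error has order $L^{2/3}$, which is polynomially suboptimal.*

Below the thresholds, no use of the hyper-policy densities improves the worst-case rate. Above them, a polynomial improvement is possible, but the POLIS weights do not obtain it.

## 7 Conclusion

We characterized the minimax error of the forecasting problem underlying POLIS, for summable forgetting profiles and for mixing MDPs. Optimal weights must account for the parameters that produced the state, and the entropy of the profile measures the resulting cost for general smooth hyper-policies.

The results concern a hyper-policy fixed in advance and known regularity parameters. The lower bounds for estimators that observe states use large state spaces, so tabular or known dynamics may allow better rates. We leave open the boundary profile $p=1/2$ and the case of hyper-policies retrained on the same trajectory.

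## A Proofs and Derivations

Let $\mathcal F_t$ be generated by the trajectory up to and including $x_{t+1}$, and let it be trivial for $t<0$. Later parameters are independent of $\mathcal F_t$, so Assumption 1 gives
$$|\mathbb E[r_t|\mathcal F_{t-k}]-v_t|\le\varphi_k\qquad(k\ge0). \tag{3}$$

Put $k_l=2^l-1$. The *dyadic block* $[k_l,k_{l+1})$ contains $2^l$ lags. Comparing each term below with the terms of $S_k$ for which $2^{l-1}<i+1\le2^l$ gives
$$\sum_{l:\,k_l<k}2^{l/2}\varphi_{k_l}\le2S_k. \tag{4}$$

### A.1 Proof of Lemma 1

Fix a state $x_\circ$ and let $G(\vartheta)=g_{T,k}(x_\circ;\vartheta)$. By Assumptions 1 and 2,
$$\big|\mathbb E[r_t\,|\,(\theta_t,\dots,\theta_{t-k+1})=\vartheta]-G(\vartheta)\big|\le\varphi_k+L_{\mathcal M}|t-T|. \tag{5}$$

If two sequences agree at the lags below $i\ge1$, their values of $G$ are averages of the same function $g_{T,i}(\cdot\,;\vartheta_0,\dots,\vartheta_{i-1})$. They therefore differ by at most $\varphi_i$, and this is trivial for $i=0$. Hence, in a product law, replacing the law of a block that starts at lag $i$ changes the mean of $G$ by at most $\varphi_i$ times the total variation of the replacement.

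Now replace $\bigotimes_i\nu_{t-i}$ by $\bigotimes_i\nu_{T-i}$. In (TV), do so one lag at a time, at total cost at most $L_\nu|t-T|\Phi_k$. In (G), use the dyadic blocks. By Pinsker's inequality, block $l$ has total variation at most $\frac122^{l/2}L_\nu|t-T|$, so (4) bounds the total cost by $L_\nu|t-T|S_k$. Applying (5) at times $t$ and $T$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Take $k=K$ in the definition of $G$, so that $\varphi_K\le\epsilon$. All weights use parameters drawn after time $T-3N$, so they are jointly independent of $b$.

In (G), let $P=\bigotimes_i\nu_{s-i}$. For every bounded function $u$,
$$\sum_t\mathbb E[W_t\,u(\boldsymbol\theta_t)]=\int u\,dP. \tag{6}$$

In (TV), we have $\nu_T-\underline\nu_j\le\sum_{n<3n_j}(\nu_{T-n}-\nu_{T-n-1})_+$. Thus (2) gives
$$1-\int\underline\nu_j\le\tfrac32n_jL_\nu\le\delta_j:=\frac{2^{-j}}{2H}. \tag{7}$$
In particular, $Z\ge1-K\delta_0\ge1/2$. For $t\in I_j$ and $i<K$, we have $\underline\nu_j\le\nu_{t-i}$. The sum over windows therefore telescopes, and (6) holds with $P=Q_{\bar j}/Z$.

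This $P$ is a product law. Since $\underline\nu_{d_i}\le\nu_{T-i}$, its $i$-th factor is within total variation $\delta_{d_i}$ of $\nu_{T-i}$. Also $2^{-d_i}\le2K/N+\epsilon/\varphi_i$. So the means of $G$ under $P$ and under $\bigotimes_i\nu_{T-i}$ differ by at most
$$\sum_{i<K}\varphi_i\delta_{d_i}\le\frac1{2K}\Big(\frac{2K}N\Phi_K+K\epsilon\Big)\le\frac S{\sqrt N}+\frac\epsilon2\le2\epsilon .$$

In both classes, (6) gives $\sum_t\mathbb EW_t=1$, and hence $\mathbb E\widehat v=\sum_t\mathbb E[W_tr_t]$. By (2), (5) and (6), this is within $3\epsilon$ of $\int G\,dP$. Finally, (5) places $v_s$ within $10\epsilon$ of the mean of $G$ under $\bigotimes_i\nu_{s-i}$. ∎

### A.3 Proof of Lemma 3

**Step 1: a mixingale inequality.** Let $(X_t)_{t\in I}$ be a finite adapted family with $\|\mathbb E[X_t|\mathcal F_{t-k}]-\mathbb EX_t\|_2\le c_t\psi_k$ for all $k\ge0$. Write $|c|^2=\sum_tc_t^2$. We claim that
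$$\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|_2\le|c|\sum_{l\ge0}\min\{2^l,|I|\}^{1/2}\,\psi_{k_l}. \tag{8}$$
Indeed, $X_t-\mathbb EX_t=\sum_lY_{t,l}$, where
$$Y_{t,l}=\mathbb E[X_t|\mathcal F_{t-k_l}]-\mathbb E[X_t|\mathcal F_{t-k_{l+1}}].$$
We have $\|Y_{t,l}\|_2\le c_t\psi_{k_l}$, and $Y_{t,l}$ is orthogonal to $Y_{t',l}$ when $|t-t'|\ge2^l$. Split $I$ into residue classes modulo $2^l$, apply Cauchy–Schwarz over the nonempty classes, and sum over $l$.

**Step 2: a sufficient condition.** Suppose that there are numbers $c_t$ with $|c|^2\le C/N$ such that
$$\|W_t\|_2\le c_t,\qquad\big\|\mathbb E[W_t(r_t-v_t)|\mathcal F_{t-k}]\big\|_2\le c_t\Big(\varphi_k+\frac S{\sqrt K}\Big)\quad(0\le k<K). \tag{9}$$
Put $X_t=W_t(r_t-v_t)$ and $\widetilde W_t=W_t-\mathbb EW_t$. Then
$$\widehat v-\mathbb E\widehat v=\sum_t(X_t-\mathbb EX_t)+\sum_t\widetilde W_t(v_t-v_T)+(v_T-b)\sum_t\widetilde W_t . \tag{10}$$

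For $K\le k\le t$, the variable $\mathbb E[X_t|\mathcal F_{t-k}]$ is a function of $x_{t-k+1}$ with oscillation at most $\varphi_k\mathbb EW_t$. So (8) applies with $\psi_k=\varphi_k+SK^{-1/2}\mathbf 1\{k<K\}$. By (4), the first term of (10) has norm at most $CS|c|$.

Lemma 1, (1) and (2) give $|v_t-v_T|\le CS/\sqrt K$ for $0\le T-t<4N$. By (3), (4) and (8), $b$ has standard deviation at most $2S/\sqrt N$. Hence $\|b-v_T\|_2\le CS/\sqrt K$.

Weights at least $K$ steps apart are independent. For any real numbers $u_t$, it follows that
$$\Big\|\sum_t\widetilde W_tu_t\Big\|_2\le\sqrt K\,|c|\max_t|u_t|.$$
Since $b$ is independent of the weights, the last two terms of (10) also have norm at most $CS|c|$. It remains to verify (9).

**Step 3: class (G).** Write $W_t=M_0/N$, where
$$M_k=\prod_{k\le i<K}A_i,\qquad A_i=\frac{\nu_{s-i}(\theta_{t-i})}{\nu_{t-i}(\theta_{t-i})}.$$
The $A_i$ are independent with mean one. Since $s-t\le11N$, condition (2) gives $\mathbb EA_i^2\le e^{16/K}$. Thus $\|M_k\|_2\le e^8$, and every set $B$ of lags satisfies
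$$\mathbb E\Big|\prod_{i\in B}A_i-1\Big|\le\big(e^{16|B|/K}-1\big)^{1/2}\le e^8\sqrt{|B|/K}.$$

Telescope $M_0-M_k$ over the dyadic blocks, cut at $k$. The increment for block $l$ is $\mathcal F_{t-k_l}$-measurable. Its conditional absolute mean given $\mathcal F_{t-k}$ is at most $e^8M_k\sqrt{2^l/K}$. By (3) and (4),
$$|\mathbb E[M_0(r_t-v_t)|\mathcal F_{t-k}]|\le M_k\big(\varphi_k+2e^8S/\sqrt K\big).$$
This proves (9) with $c_t=C/N$.

**Step 4: class (TV).** Fix $t\in I_j$ with $j\ge1$. The lags with $d_i\ge j$ form an initial segment, whose length we call $K_j$. Put $\rho_j=K_j\delta_{j-1}\le1$, and define
$$A_i=\frac{\underline\nu_{\min\{j,d_i\}}(\theta_{t-i})}{\nu_{t-i}(\theta_{t-i})},\qquad B_i=\frac{\underline\nu_{\min\{j-1,d_i\}}(\theta_{t-i})}{\nu_{t-i}(\theta_{t-i})},\qquad M_k=\prod_{k\le i<K}A_i-\prod_{k\le i<K}B_i .$$
Then $W_t=M_0/(Zn_j)$ and $0\le B_i\le A_i\le1$. By (7),
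$$\mathbb E(1-A_i)\le1/K,\qquad\mathbb E(A_i-B_i)\le\delta_{j-1}\mathbf 1\{i<K_j\}.$$

We have $M_K=0$ and $M_i=A_iM_{i+1}+(A_i-B_i)\prod_{i'>i}B_{i'}$. This recursion gives
$$\mathbb EM_k^2\le\mathbb EM_k\le\rho_j,\qquad\mathbb E[M_i|\mathcal F_{t-k}]\le M_k+\rho_j\quad(i\le k),$$
$$|M_i-M_{i+1}|\le(1-A_i)M_{i+1}+(A_i-B_i).$$
Write $M_0=M_k+\sum_{i<k}(M_i-M_{i+1})$, where the $i$-th increment is $\mathcal F_{t-i}$-measurable. By (3),
$$|\mathbb E[M_0(r_t-v_t)|\mathcal F_{t-k}]|\le\varphi_kM_k+\frac{\Phi_K}K(M_k+\rho_j)+\delta_{j-1}\Phi_{K_j}.$$
By (1) and $\delta_{j-1}\le1/K$, the right side has norm at most $\sqrt{\rho_j}\,(\varphi_k+3S/\sqrt K)$.

For $j=0$, use $M_k=\prod_{k\le i<K}A_i\le1$ and $|M_i-M_{i+1}|\le1-A_i$. The same bound follows with $\rho_0=1$.

Hence (9) holds with $c_t=6\sqrt{\rho_j}/n_j$. Finally, $\sum_{j\ge1}K_j=\sum_id_i\le2H$, so
$$|c|^2=36\sum_j\frac{\rho_j}{n_j}=\frac{36}N\Big(1+\frac1H\sum_{j\ge1}K_j\Big)\le\frac{108}N.\qquad∎$$

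### A.4 Proof of Lemma 4

Let $\iota$ be a Borel injection of the state space into the circle $\mathbb R/\mathbb Z$. Let $\iota^{-1}$ be a Borel left inverse defined on the whole circle. Put $n=(T+1)^2$.

For a key $U\in(\mathbb R/\mathbb Z)^n$, transform each environment into one on $\{1,\dots,n\}\times\mathbb R/\mathbb Z$. In state $(\xi,y)$, it decodes $x=\iota^{-1}(y-U_\xi)$ and draws $(r,x')$ as the original does. It then moves to $(\xi',\iota(x')+U_{\xi'})$, with $\xi'$ fresh and uniform. The initial state is encoded in the same way. For every key, this preserves the target, Assumptions 1 and 2, and any bound on the mixing time.

Now draw the key uniformly. With probability at least $1/2$, the labels $\xi_1,\dots,\xi_{T+1}$ are distinct. Given distinct labels and the original trajectory, the second coordinates are independent and uniform. On this event, the states supply only independent randomization, with the same law in both models. The two-point bound then gives Bayes risk at least $\Gamma^2e^{-\kappa}/32$. ∎

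### A.5 Proof of Lemma 5

**Environment drift.** If $L_{\mathcal M}\ge\epsilon^3/h$, take a constant Gaussian hyper-policy and
$$f_t=\big(\epsilon-\epsilon^3(T+1-t)_+/h\big)_+ .$$
Then $f_s=\epsilon$ for $s>T$, and at most $h/\epsilon^2$ past values are nonzero. All three properties follow.

Otherwise $L_\nu D\ge\epsilon^2/h$. We use a time-independent function $f$ and offsets $y_t=\sigma(T+1-t)_+$.

**Class (G).** Take $\sigma=\epsilon^2/(h\sqrt K)\le L_\nu$, $\nu_t=\mathcal N(-y_t,1)$, and
$$f(\vartheta)=\epsilon\,\mathbf 1\Big\{\sum_{i<K}(\vartheta_i+\sigma i)\ge0\Big\}.$$
Property 1 holds because $\epsilon<\varphi_{K-1}$. For $s>T$, the sum has nonnegative mean, so $\mathbb EF_s\ge\epsilon/2$. At time $t=T+1-n\ge K$, the sum has law $\mathcal N(-K\sigma n,K)$, while $F_t=0$ for $t<K$. Hence
$$\sum_{t\le T}\mathbb EF_t^2\le\epsilon^2\sum_{n\ge1}e^{-K\sigma^2n^2/2}\le h\sqrt{\pi/2}.$$

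**Class (TV).** Put $w=1/(2H)$ and $\sigma=\epsilon^2/(2hH)$. Let $\nu_t$ be uniform on $[y_t,y_t+1]$, so that $\|\nu_t-\nu_{t+1}\|_1\le2\sigma\le L_\nu$. Define
$$\chi_i(u)=\frac{\epsilon w}{eu}\,\mathbf 1\Big\{\frac{\epsilon w}{e\varphi_i}\le u\le w\Big\},\qquad f(\vartheta)=\max_{i<K}\chi_i(\vartheta_i-\sigma i).$$
Since $0\le\chi_i\le\varphi_i$, property 1 holds. Direct integration gives
$$\sum_i\int\chi_i(u)\,du=\frac{\epsilon wH}e,\qquad\sum_i\int u\,\chi_i(u)^2\,du=\frac{\epsilon^2w^2H}{e^2}.$$

For $s>T$, we have $0\le y_{s-i}\le\sigma i$ and $\sigma K+w\le1$. So $\theta_{s-i}-\sigma i$ has density one on $[0,w]$. Each term of the maximum is nonzero with probability at most $w$, independently of the others. Counting only the outcomes with exactly one nonzero term,
$$\mathbb EF_s\ge(1-Kw)\frac{\epsilon wH}e\ge\frac\epsilon{4e}\ge\frac\epsilon{11}.$$

For $i<t\le T$, the variable $\theta_{t-i}-\sigma i$ is uniform on $[y_t,y_t+1]$. A point $u>0$ belongs to at most $u/\sigma$ of these intervals. Therefore
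$$\sum_{t\le T}\mathbb EF_t^2\le\frac1\sigma\sum_i\int u\,\chi_i(u)^2\,du=\frac h{2e^2}.\qquad∎$$

### A.6 Proof of Theorem 1

**The bound $\mathfrak R\ge c\epsilon_*$.** Let $\epsilon=\epsilon_*/2$. By the definition of $\epsilon_*$ and (1), Lemma 5 applies with $h=1$.

Consider the *window environment*, whose state is the list of the last $K-1$ actions, initially filled with $-\infty$. Its reward is Bernoulli with mean $(1+F_t)/2$. It is admissible by property 1. Compare it with the same environment with $f_t=0$. The targets differ by at least $\epsilon/22$. Since
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+u}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le u^2, \tag{11}$$
property 3 bounds the divergence by 2. Lemma 4 gives the claim.

**Upper bounds.** If $3S\epsilon_*\ge1$, a constant estimator suffices. Otherwise take $\epsilon=3S\epsilon_*$. Then $1\le9N\epsilon_*^2<2$. By right-continuity, $L_\nu D(\epsilon_*)\le\epsilon_*^2$ and $L_{\mathcal M}\le\epsilon_*^3$, so (2) holds. Lemmas 2 and 3 give $\|\widehat v-v_s\|_2\le CS\epsilon_*$.

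In (G), averaging the estimates of $v_{T+1},\dots,v_{T+\beta}$ with weights $\bar\gamma_m$ proves (b).

In (TV), use $\widehat J=\widehat v$. We have $|v_{T+m}-v_T|\le2\epsilon_*+2\Delta_m$. Indeed, this is trivial if $mL_{\mathcal M}\ge1$, or for the choice $k=0$ in $\Delta_m$. For any other $k$, apply Lemma 1 with $\min\{k,K(\epsilon_*)\}$. This proves the upper bound in (a). For $m\le1/\epsilon_*$, the choice $k=K(\epsilon_*)$ gives $\Delta_m\le3\epsilon_*$.

**The horizon term in the lower bound of (a).** Since $\Delta_m\le2$, we may assume $\epsilon_*<1/2$. We use window environments whose signals vanish up to time $T$, so that the divergence is zero. The signal $f_t=\min\{1,L_{\mathcal M}(t-T)_+\}$ gives $\mathfrak R\ge c\sum_m\bar\gamma_m\min\{1,mL_{\mathcal M}\}$.

Let $\Delta'_m$ be the infimum in $\Delta_m$. It vanishes if $L_\nu=0$, so assume $L_\nu>0$. Put $K=K(\epsilon_*)$. Let $\nu_t$ be the uniform law on $[0,1]$ shifted left by $L_\nu(t-T)_+/2$, and take
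$$f(\vartheta)=\max_{i<K}\varphi_i\mathbf 1\{-\infty<\vartheta_i<0\}.$$
For $m\ge2K$, each parameter in $\boldsymbol\theta_{T+m}$ is negative with probability at least $u=\min\{1,mL_\nu/4\}$. By monotonicity,
$$\mathbb EF_{T+m}\ge\sum_{i<K}\varphi_i\,u(1-u)^i .$$

If $u=1$, this equals $1\ge\Delta'_m$. Otherwise put $k=\min\{K,\lceil1/(2u)\rceil\}$, so that $\mathbb EF_{T+m}\ge u\Phi_k/2$. Either $k=K$ and $\varphi_k\le\epsilon_*$, or $\varphi_k\le\Phi_k/k\le2u\Phi_k$. In all cases, $\Delta'_m\le\epsilon_*+12\,\mathbb EF_{T+m}$.

For $m<2K$, (1) and $L_\nu K\le\epsilon_*^2$ give $\Delta'_m\le\epsilon_*+2KL_\nu\Phi_K\le3S^2\epsilon_*$. By Lemma 4 and the first part of the proof,
$$\sum_m\bar\gamma_m\Delta'_m\le3S^2\epsilon_*+C\mathfrak R\le CS^2\mathfrak R.\qquad∎$$

### A.7 Proof of Theorem 2

**Upper bound.** Total variation contraction is submultiplicative, so Assumption 1 holds with $\varphi_k=\min\{1,2^{1-k/\tau}\}$. For $\epsilon\le1/2$, this profile has
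$$S^2\le C\tau,\qquad K\le C\tau\log(1/\epsilon),\qquad H\le C\tau\log^2(1/\epsilon).$$
Take $\epsilon=C_1\epsilon_0$ with $C_1$ large. We may assume $\epsilon\le1/2$. Then $\epsilon\ge\sqrt z$, so $\log(1/\epsilon)\le\log(e+1/z)$, and (2) follows. Lemmas 2 and 3 estimate $v_T$ within $C\epsilon$. Lemma 1, (1) and (2) give $|v_{T+m}-v_T|\le2\epsilon+2m\epsilon^2$, which is at most $C\epsilon_0$ for $m\le\beta$.

**Choice of signal.** Take $\epsilon=c_1\epsilon_0\le1/16$ with $c_1$ small. We apply Lemma 5 with $h=\tau$, with $\varphi_0=\dots=\varphi_{K-1}=\sqrt\epsilon$, and with $T-\tau$ in place of $T$. There are two cases.

- If $(\tau L_{\mathcal M})^{2/3}\ge\epsilon_0^2/2$, use $K=1$ and the environment-drift signal.
- Otherwise $z\log^q(e+1/z)\ge\epsilon_0^2/2$. Use $K=\lceil\tau\log(1/\epsilon)/32\rceil$ and the time-independent signal.

We check the hypothesis $L_\nu D\ge\epsilon^2/\tau$ in the second case. The function $(e+1/z)\min\{1,4z^2\log^{2q}(e+1/z)\}$ is bounded. For small $c_1$, this gives $\log(1/\epsilon)\ge\frac14\log(e+1/z)$. Hence
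$$\tau L_\nu D\ge\tfrac1{64}\,z\log^q(1/\epsilon)\ge2^{-11}\epsilon_0^2\ge\epsilon^2 .$$

In both cases, $\mathbb EF_t\ge\epsilon/11$ for $t>T-\tau$, and $\sum_{t\le T}\mathbb EF_t^2\le3\tau$.

**A mixing environment.** The window environment mixes too slowly. We therefore erase its memory at random and amplify the signal to compensate.

Let $\lambda=4/\tau\le1/2$. The state consists of the previous reward, initially 0, and a list of at most $K-1$ recent actions, initially empty. Let $E_t$ be the event that the list is full at time $t$, and put
$$\widetilde F_t=(1-\lambda)^{-(K-1)}F_t\mathbf 1_{E_t}.$$
Since $(K-1)\lambda\le\frac18\log(1/\epsilon)$ and $(1-\lambda)^{-1}\le e^{2\lambda}$, we have $\widetilde F_t\le\eta:=\epsilon^{1/4}\le1/2$. Each step uses two independent coins:

1. With probability $\lambda$, a *refresh* draws $r_t\sim\mathrm{Ber}((1+\widetilde F_t)/2)$. Otherwise $r_t=r_{t-1}$.
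2. The action is appended to the list, which keeps its last $K-1$ entries. With probability $\lambda$, the list is then *erased*.

Couple two copies by using the same randomness. They agree after an erasure followed by a later refresh. This takes expected time $2/\lambda=\tau/2$, so Markov's inequality bounds the mixing time by $\tau$.

Assumption 2 also holds. Either the environment is stationary, or $K=1$ and $g_{t,k}$ depends on $t$ only through $\frac12\sum_{u<k}\lambda(1-\lambda)^uf_{t-u}$.

**Separation.** Compare this environment with the one having $f_t=0$. For $t\ge K$, the event $E_t$ is independent of the parameters and has probability $(1-\lambda)^{K-1}$. So $\mathbb E\widetilde F_t=\mathbb EF_t$. For $s>T$, the two values of $v_s$ therefore differ by at least
$$\tfrac12\sum_{u=0}^\tau\lambda(1-\lambda)^u\,\mathbb EF_{s-u}\ge\epsilon/44 .$$

**Divergence.** Reveal the refresh coins, but not the erasures. This can only increase the divergence. Let $\mathcal G_t$ be generated by all parameters, all refresh coins and $r_1,\dots,r_{t-1}$. At a refresh time $t\ge K$, the conditional mean of $2r_t-1$ given $\mathcal G_t$ is
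$$F_t\,\Pr(E_t|\mathcal G_t)/\Pr(E_t).$$
At earlier refresh times it is zero.

The event $E_t$ depends only on the erasure coins of steps $t-K+1,\dots,t-1$. It is independent of the parameters, the refresh coins and the rewards before these steps. Let $R_t$ count the refreshes in these steps. Given those variables and any configuration of erasures, the likelihood of the rewards observed in these steps lies between $((1-\eta)/2)^{R_t}$ and $((1+\eta)/2)^{R_t}$. By Bayes' rule,
$$\frac{\Pr(E_t|\mathcal G_t)}{\Pr(E_t)}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{R_t}\le e^{3\eta R_t}.$$

The variable $R_t$ is $\mathrm{Bin}(K-1,\lambda)$. It is independent of $F_t$ and of the refresh coin at time $t$. By the chain rule and (11),
$$\mathrm{KL}\le\lambda\sum_{t\le T}\mathbb EF_t^2\,\exp\big((K-1)\lambda(e^{6\eta}-1)\big)\le12\exp\big(C\epsilon^{1/4}\log(1/\epsilon)\big)\le C .$$
The construction in Lemma 4 preserves mixing times, so $\mathfrak R\ge c\epsilon$. ∎

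### A.8 Proof of Theorem 3

**(a)** Assume $\varphi_k>0$. Put $\sigma=L_\nu/2$ and $\delta=\min\{1,(\sigma/\varphi_k^2)^{1/3}\}$. Let $\nu_t$ be uniform on $[y_t,y_t+1]$, with $y_t=\sigma(T+1-t)_+$.

The state stores the last $k$ bits $\mathbf 1\{a\le\sigma k+\delta\}$, initially zero. Let $F_t$ be $\varphi_k$ times the oldest bit. Rewards are Bernoulli with mean $1/2$ in environment 0 and $(1+F_t)/2$ in environment 1. Both satisfy Assumption 1, and
$$J_1-J_0\ge\varphi_k\delta/2,\qquad\sum_{t\le T}(\mathbb EF_t)^2\le\varphi_k^2\sum_{n\ge1}(\delta-\sigma n)_+^2\le1 .$$

Rewards are binary, so the estimator equals $U+\sum_tW_t(2r_t-1)$. Here $U$ depends only on the parameters, and $W_t$ only on $\theta_t,\dots,\theta_{t-k+1}$. Suppose that its error is at most $\varrho$ in both environments. Conditioning on the parameters in environment 0 gives $\sum_t\mathbb EW_t^2\le\varrho^2$. Since $F_t$ depends only on $\theta_{t-k}$, it is independent of $W_t$. By Cauchy–Schwarz,
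$$|\mathbb E_1\widehat J-\mathbb E_0\widehat J|=\Big|\sum_t\mathbb EW_t\,\mathbb EF_t\Big|\le\varrho .$$
Both biases are at most $\varrho$, so $\varphi_k\delta/2\le3\varrho$.

**(b)** Take $\nu_t=\mathcal N(-L_\nu(T-t)_+,1)$. Let $x_1=0$, $x_{t+1}=\mathbf 1\{a_t\ge0\}$ and $r_t\sim\mathrm{Ber}(1/2+\varphi_1x_t/4)$. Then $J=1/2+\varphi_1/8$. For $n=T+1-t\ge1$,
$$J-v_t\ge\frac{\varphi_1}4\Pr\big(0\le\mathcal N(0,1)\le L_\nu n\big)\ge\frac{\varphi_1}{12}\min\{1,L_\nu n\}.$$

The reward $r_t$ is independent of $\theta_t$, so the estimator has mean $\sum_t(\mathbb EW_t)v_t$. Conditioning on the parameters shows that its variance is at least $\frac3{16}\sum_t(\mathbb EW_t)^2$.

If at least half of the expected weight lies on $n\le L_\nu^{-2/3}$, the variance is at least $\frac3{64}L_\nu^{2/3}$. Otherwise the absolute bias is at least $\varphi_1L_\nu^{1/3}/24$.

Finally, Gaussian densities are positive, so the expected POLIS weights sum to $\int\sum_m\bar\gamma_m\nu_{T+m}=1$. ∎

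### A.9 Proof of Corollary 1

The second row is Theorem 2. For finite memory, $K(\epsilon)\asymp1$ and $H(\epsilon)\asymp\log(1/\epsilon)$ as $\epsilon\to0$. For polynomial profiles, $K(\epsilon)\asymp H(\epsilon)\asymp\epsilon^{-1/p}$. Theorem 1 gives the first and third rows.

Consider the average of the last $n$ rewards under a polynomial profile. By (3) and (8), its standard deviation is $O(n^{-1/2})$ for $p>1/2$ and $O(n^{-p})$ for $p<1/2$. By Lemma 1, its bias is $O(k^{-p}+nL\Lambda_k)$ for every $k\le T-n$. We choose $n$ and $k$ as follows.

- For $p<1/2$, take $k=n=\lceil L^{-1/2}\rceil$ in (TV) and $k=n=\lceil L^{-2/3}\rceil$ in (G). Since $\Phi_k=O(k^{1-p})$ and $S_k=O(k^{1/2-p})$, the error is $O(n^{-p})$.
- For $1/2<p<1$ in (TV), take $n\asymp L^{-2p/(2p+1)}$ and $k\asymp L^{-1/(2p+1)}$. This attains the third row.
- Above the thresholds, $\Lambda_k$ is bounded, and $k=n\asymp L^{-2/3}$ gives error $O(L^{1/3})$. Theorem 3(b) matches this in both classes.

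It remains to prove the lower bound in the fourth row. Let $\tau$ be the value of $n$ in the first item, which is at least 8 for small $L$. Then $z\ge1$, so Theorem 2 gives risk at least $c$ for mixing time $\tau$. Multiply all rewards in that class by $\tau^{-p}/4$. Because $(1+u)2^{-u}\le2$ for $u\ge0$,
$$\tfrac14\tau^{-p}\,2^{1-k/\tau}\le(k+1)^{-p}.$$
The scaled environments therefore satisfy Assumption 1 with the polynomial profile. Hence $\mathfrak R\ge c\tau^{-p}$, which matches the upper bound. ∎
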